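# Sensitivity analysis in discretized 3D contact shape optimization: arbitrary Coulomb friction under small deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beremlijski, Haslinger, Kočvara, Kučera and Outrata estimated the limiting coderivative of the control-state map of a discretized 3D contact problem with sufficiently small Coulomb friction. We prove their estimate for every friction coefficient, also where the state is not locally unique. We use one design variable per contact node and assume that the stiffness matrix, corrected by a shape derivative, is positive definite. This assumption follows from smallness conditions on the load or on the displacement gradient, with bounds independent of the friction. Under it we also prove equality at a class of points without normal regularity, strong regularity after a linear change of the control, and strong regularity of the original problem at almost every design.

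## 1. Introduction

Let an elastic body $\Omega\subset\mathbb R^3$ be clamped on $\Gamma_u$, loaded on $\Gamma_p$ and supported along $\Gamma_c$ by the rigid plane $x_3=0$. With $p$ finite element nodes on $\Gamma_c$, the optimization of its shape is the mathematical program with equilibrium constraints

$$\text{minimize } f(\alpha,y)\quad\text{subject to}\quad y\in S(\alpha),\ \ \alpha\in U_{ad}.\tag{1}$$

The design $\alpha\in\mathbb R^p$ lists the heights of the contact nodes. The state $y=(u,\lambda)$ consists of their displacements $u=(u_\tau,u_\nu)\in\mathbb R^{2p}\times\mathbb R^p$ and the normal forces $\lambda\in\mathbb R^p_+$. The set $S(\alpha)$ is the solution set of the generalized equation (GE)

$$0\in F(\alpha,y)+Q(y),\tag{2}$$

where

$$F(\alpha,y)=\big(A(\alpha)u-l(\alpha)-(0,\lambda),\ u_\nu+\alpha\big),$$

$$Q(y)=\{(t,0,-g)\mid t^i\in\mathcal F\lambda^i\,\partial\|u^i_\tau\|\ \ \forall i,\quad -g\in N_{\mathbb R^p_+}(\lambda)\}.$$

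Here $\mathcal F>0$ is the friction coefficient, and at a solution $g=u_\nu+\alpha$ is the gap. The condensed stiffness matrix $A(\alpha)$ is symmetric and positive definite. Both $A$ and the load $l$ are $C^1$ on an open set $O\supset U_{ad}$.

Theorem 1 of [1] states that, for sufficiently small $\mathcal F$, the GE (2) is strongly regular at every solution $(\bar\alpha,\bar y)$ with $\bar\alpha\in U_{ad}$. It deduces that for all $y^*$

$$D^*S(\bar\alpha,\bar y)(y^*)\subset\{\nabla_\alpha F^T\pi\mid 0\in y^*+\nabla_yF^T\pi+D^*Q(\bar y,-F(\bar\alpha,\bar y))(\pi)\},\tag{3}$$

with equality if $\operatorname{gph}Q$ is normally regular at the reference point.

The restriction on $\mathcal F$ is severe. The classical uniqueness bound tends to zero with the mesh size [2]; see [3] for sharp bounds. For larger $\mathcal F$ there may be a continuum of solutions [4], so strong regularity cannot hold in general. Local uniqueness criteria for arbitrary $\mathcal F$ are given in [5, 6]. Generalized derivatives of the friction law are computed in [7]. Semismoothness of $S$ is treated in [8], where $S$ is assumed single-valued and continuous.

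We show that (3) does not need small friction. At $(\bar\alpha,\bar y)\in\operatorname{gph}S$ put

$$A=A(\bar\alpha),\qquad B=\nabla_\alpha\big(A(\alpha)\bar u-l(\alpha)\big)\big|_{\alpha=\bar\alpha},\qquad Cv=Av-Bv_\nu ,$$

and consider the condition

$$m:=\min_{\|v\|=1}\langle Cv,v\rangle>0.\tag{P}$$

It holds automatically if the design changes only the gap, since then $B=0$. Section 2 derives it from smallness of the load or of the displacement gradient, with bounds independent of $\mathcal F$. The second bound is also independent of the mesh size for a harmonic mesh motion.

Under (P), and for every $\mathcal F>0$, Theorem 4 gives the following.

- The GE becomes strongly regular when the control $\alpha$ is replaced by $\sigma=\alpha+u_\nu-\lambda$.
- The estimate (3) holds for the original, possibly set-valued, map $S$.
- Equality holds in (3) if no node sticks weakly. Weakly sticking nodes with positive normal force are allowed too, unless $\mathcal F$ is an eigenvalue of an explicit matrix.
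- The original GE is strongly regular at almost every design.

We also compute the coderivative of the friction law in the most degenerate nodal state $M_4$, which is the second open question of [1]. Examples show that $m>0$ cannot be relaxed to $m\ge0$, and that equality can fail in the state $M_4$.

Prescribing the pressure and recovering the gap is an old idea in frictionless contact design; cf. [9]. The variable $\sigma$ is the usual Minty parameter of the complementarity condition. Its use here is that fixing $\sigma$ fixes the slip bounds, and so removes the nonmonotone part of Coulomb's law.

**Outline:**

- Implicit programming approach (Section 2)
- Solution of the state problem (Section 3)
- Computation of subgradients (Section 4)
- Test examples (Section 5)

**Notation and tools.** We write $\widehat N$ and $N$ for the regular and limiting normal cones. By definition, $\alpha^*\in D^*S(\bar\alpha,\bar y)(y^*)$ means $(\alpha^*,-y^*)\in N_{\operatorname{gph}S}(\bar\alpha,\bar y)$. The GE (2) is *strongly regular* at $(\bar\alpha,\bar y)$ if the inverse of

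$$y\mapsto F(\bar\alpha,\bar y)+\nabla_yF(\bar\alpha,\bar y)(y-\bar y)+Q(y)$$

has a single-valued Lipschitz localization around $0$ for $\bar y$. We use two standard results.

**(T1)** (Robinson's theorem [10, Section 2B].) Under strong regularity, the solution map has a single-valued Lipschitz localization around the reference point.

**(T2)** ([11, 6.7 and 6.14].) Let $\Psi$ be $C^1$, let $X$ be closed and let $\Psi(x)\in X$. If $N_X(\Psi(x))\cap\ker\nabla\Psi(x)^T=\{0\}$, then
$$N_{\Psi^{-1}(X)}(x)\subset\nabla\Psi(x)^TN_X(\Psi(x)).$$
Equality holds if, in addition, $X$ is normally regular at $\Psi(x)$ or $\nabla\Psi(x)$ is surjective.

## 2. Implicit programming approach

For large $\mathcal F$ the state cannot in general be eliminated from (1) as a function of $\alpha$. We therefore pass to the control $\sigma=\alpha+u_\nu-\lambda$. This invertible linear change of $(\alpha,y)$ turns (2) into

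$$0\in\widetilde F(\sigma,y)+Q(y),\qquad \widetilde F(\sigma,y):=F(\sigma-u_\nu+\lambda,\,y).\tag{4}$$

At a solution $\sigma=g-\lambda$, so $g=\sigma_+$ and $\lambda=(-\sigma)_+$.

The subdifferential of the norm is monotone and takes values in the unit ball. Hence any two points of $\operatorname{gph}Q$ satisfy

$$\langle t-t',u_\tau-u'_\tau\rangle\ge-\mathcal F\,\|\lambda-\lambda'\|\,\|u-u'\|.\tag{5}$$

**Proposition 1 (small loads).** Let $U\subset O\cap\mathbb R^p_+$ be convex and compact. Put

$$m_0=\min_U\lambda_{\min}(A(\alpha)),\qquad r=\frac{\max_U\|l(\alpha)\|}{m_0},\qquad \beta=\max_{\alpha\in U,\ \|u\|\le r}\|\nabla_\alpha(A(\alpha)u-l(\alpha))\|,$$

and assume $\beta<m_0$. Then, for every $\mathcal F>0$, the set $\Gamma_U=\operatorname{gph}S\cap(U\times\mathbb R^{4p})$ is compact, and (P) holds on it with $m\ge m_0-\beta$. Moreover, $(\alpha,y)\mapsto\sigma$ is injective on $\Gamma_U$ and has a Lipschitz inverse.

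*Proof.* Multiply the equation $A(\alpha)u-l(\alpha)=(-t,\lambda)$ by $u$. Since $\langle t,u_\tau\rangle\ge0$ and $\langle\lambda,u_\nu\rangle=-\langle\lambda,\alpha\rangle\le0$, we get $\|u\|\le r$. The same equation then bounds $\lambda$, so the closed set $\Gamma_U$ is compact. Also $\|B\|\le\beta$, which gives (P).

Let $\delta$ denote the difference between two points of $\Gamma_U$. Subtracting their equations and using (5) yields

$$m_0\|\delta u\|\le\beta\|\delta\alpha\|+(1+\mathcal F)\|\delta\lambda\|.$$

Here $\delta\alpha=\delta g-\delta u_\nu$ and $\|\delta g\|,\|\delta\lambda\|\le\|\delta\sigma\|$. Thus $(m_0-\beta)\|\delta u\|\le(1+\mathcal F+\beta)\|\delta\sigma\|$, and the claim follows. ∎

Replacing $l$ by $\varepsilon l$ replaces $\beta$ by $\varepsilon\beta$. So the assumption bounds the load, independently of $\mathcal F$. Denote the inverse by $(\alpha(\sigma),y(\sigma))$ and its domain by $\Sigma$. If $U_{ad}\subset U$, then (1) is equivalent to the following program with Lipschitz state map:

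$$\text{minimize } f(\alpha(\sigma),y(\sigma))\quad\text{subject to}\quad\sigma\in\Sigma,\ \ \alpha(\sigma)\in U_{ad}.$$

The load bound in Proposition 1 may depend on the mesh. The next criterion concerns the computed displacement instead.

Take linear tetrahedral elements on $\Omega=\Omega(\bar\alpha)$. Let $X_h$ be the space of scalar finite element functions vanishing on $\Gamma_u$. The elastic form is $a(u,v)=\int_\Omega\mathbb C\nabla u:\nabla v$, with a constant tensor $\mathbb C$ of norm $c_M$. Let $c_K$ and $c_F$ be Korn and Friedrichs constants of the body, so that

$$a(v,v)\ge c_K\|\nabla v\|_{L^2}^2,\qquad \|v\|_{L^2}\le c_F\|\nabla v\|_{L^2}$$

for fields vanishing on $\Gamma_u$. The load consists of a constant body force $f_0$ and tractions on a union $\Gamma_f\subset\Gamma_p$ of mesh faces.

The nodes move vertically and in a $C^1$ way with $\alpha$, while those on $\Gamma_u\cup\Gamma_f$ stay fixed. Their velocity in the design direction $d$ defines a function $Ed\in X_h$ with contact values $d$. Let $c_E$ be the best constant such that $\|\nabla Ed\|_{L^2}\le c_E\|\nabla\varphi\|_{L^2}$ whenever $\varphi\in X_h$ has contact values $d$.

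**Proposition 2 (small displacement gradients).** In this setting, let $u_h$ be the displacement field belonging to $(\bar\alpha,\bar y)$. Then (P) holds if

$$c_E\big(3c_M\|\nabla u_h\|_{L^\infty}+c_F\|f_0\|\big)<c_K.\tag{6}$$

Suppose further that $\rho=\operatorname{dist}(\Gamma_f,\Gamma_c)>0$ and that the mesh motion is harmonic. By this we mean that $Ed$ minimizes the Dirichlet integral among the functions in $X_h$ which vanish on $\Gamma_f$ and have contact values $d$. Then $c_E\le1+c\,c_F/\rho$, where $c$ depends only on the shape regularity of the mesh.

*Proof.* Extend $v\in\mathbb R^{3p}$ to the field $v_h\in X_h^3$ that is $a$-orthogonal to all finite element fields vanishing at the contact nodes. Then $\langle Av,v\rangle=a(v_h,v_h)$.

Let $u_h(\alpha)$ have contact values $\bar u$ and be in equilibrium at the other free nodes. Keep the nodal values of $v_h$ fixed as the mesh moves. With $a_\alpha$ and $L_\alpha$ the elastic and load forms on $\Omega(\alpha)$, we have

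$$\langle A(\alpha)\bar u-l(\alpha),v\rangle=a_\alpha(u_h(\alpha),v_h)-L_\alpha(v_h).$$

Differentiate in a direction $d$ and put $\theta=Ed$. The variation of the nodal values of $u_h(\alpha)$ contributes nothing, by orthogonality. The change of variables $x\mapsto x+s\theta(x)e_3$ therefore gives

$$\langle Bd,v\rangle=\int_\Omega(\mathbb C\nabla u_h:\nabla v_h-f_0\cdot v_h)\,\partial_3\theta-\mathbb C(\partial_3u_h\otimes\nabla\theta):\nabla v_h-\mathbb C\nabla u_h:(\partial_3v_h\otimes\nabla\theta).$$

Hence
$$|\langle Bd,v\rangle|\le(3c_M\|\nabla u_h\|_{L^\infty}+c_F\|f_0\|)\,\|\nabla\theta\|_{L^2}\|\nabla v_h\|_{L^2}.$$
For $d=v_\nu$, the choice $\varphi=v_h\cdot e_3$ gives $\|\nabla\theta\|_{L^2}\le c_E\|\nabla v_h\|_{L^2}$. So (6) implies (P).

For the second claim let $\chi=\min\{1,\operatorname{dist}(\cdot,\Gamma_f)/\rho\}$. The nodal interpolant $I_h(\chi\varphi)$ is a competitor for $Ed$. On an element $\mathcal T$ with a vertex $x_0$,

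$$I_h(\chi\varphi)=\chi(x_0)\varphi+I_h\big((\chi-\chi(x_0))\varphi\big).$$

The nodal values of the last term are bounded by $\operatorname{diam}(\mathcal T)\|\varphi\|_{L^\infty(\mathcal T)}/\rho$. By scaling, its gradient has $L^2(\mathcal T)$ norm at most $c\|\varphi\|_{L^2(\mathcal T)}/\rho$. Summing over the elements proves the claim. ∎

## 3. Solution of the state problem

With $\sigma$ as the control, one first finds $\lambda$ and then solves a problem with given friction. Put $j_\lambda(u)=\mathcal F\sum_i\lambda^i\|u^i_\tau\|$.

**Proposition 3.** Let $\mathcal F>0$ and let (P) hold at $(\bar\alpha,\bar y)$. Then (4) is strongly regular at the corresponding point $(\bar\sigma,\bar y)$.

*Proof.* We have $\nabla_y\widetilde F(\bar\sigma,\bar y)(u,\lambda)=(Cu+B\lambda-(0,\lambda),\ \lambda)$. For a fixed vector $q_0$, the linearized GE with left-hand side $(q_1,q_2)$ therefore reads

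$$q_1\in q_0+Cu+B\lambda-(0,\lambda)+\partial j_\lambda(u),\qquad q_2\in\bar\sigma+\lambda+N_{\mathbb R^p_+}(\lambda).$$

The second relation means $\lambda=(q_2-\bar\sigma)_+$. The operator $C+\partial j_\lambda$ is maximal monotone and strongly monotone, so the first relation has exactly one solution $u$. For two left-hand sides we have $\|\delta\lambda\|\le\|\delta q_2\|$, and (5) gives

$$m\|\delta u\|\le\|\delta q_1\|+(1+\mathcal F+\|B\|)\|\delta q_2\|.\qquad∎$$

*Remark.* Under the assumptions of Proposition 1, the point $(\alpha,y)$ belonging to $\sigma\in\Sigma$ can be computed as follows.

1. Set $\lambda=(-\sigma)_+$, choose $\alpha_0\in U$ and put $k=0$.
2. Let $u_k$ minimize $\frac12\langle A(\alpha_k)u,u\rangle-\langle l(\alpha_k),u\rangle-\langle\lambda,u_\nu\rangle+j_\lambda(u)$.
3. Set $\alpha_{k+1}=\operatorname{Proj}_U(\sigma_+-(u_k)_\nu)$, increase $k$ and return to step 2.

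As in the proof of Proposition 1, now with $\delta\lambda=0$, we get $m_0\|u_k-u\|\le\beta\|\alpha_k-\alpha\|$. Since $\alpha=\sigma_+-u_\nu$, the iteration converges with factor $\beta/m_0$ for every $\mathcal F$.

## 4. Computation of subgradients (sensitivity analysis)

Up to a permutation of coordinates and a change of sign, $\operatorname{gph}Q$ is $G^p\times\mathbb R^p\times\{0\}$, where

$$G=\{(x,\lambda,t,g)\in\mathbb R^6\mid t\in\mathcal F\lambda\,\partial\|x\|,\ \ \lambda\ge0,\ g\ge0,\ \lambda g=0\}$$

and $x$ stands for $u^i_\tau$. We split the closed cone $G$ into the six states of [1].

| state | description | definition |
|---|---|---|
| $L$ | no contact | $g>0$ |
| $M_1$ | strong contact, sliding | $\lambda>0,\ x\ne0$ |
| $M_3^+$ | strong contact, strong sticking | $x=0,\ \lVert t\rVert<\mathcal F\lambda$ |
| $M_2$ | weak contact, sliding | $\lambda=g=0,\ x\ne0$ |
| $M_3^-$ | strong contact, weak sticking | $x=0,\ \lVert t\rVert=\mathcal F\lambda>0$ |
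| $M_4$ | weak contact, weak sticking | $(x,\lambda,t,g)=0$ |

Put $w=x/\|x\|$ on $M_1\cup M_2$ and $w=t/\|t\|$ on $M_3^-$. Put $Z=(\mathcal F\lambda/\|x\|)(I-ww^T)$ on $M_1$ and $Z=0$ on $L\cup M_2$.

Suppose that (P) holds and no node is in $M_4$. Let $W$ be the set of nodes in $M_3^-$. For $a\in\mathbb R^W$ consider the square linear system

$$\begin{aligned}&(C^Tv)_\nu=0,\\ &(C^Tv)^i_\tau+Z^iv^i_\tau=0&&\text{at nodes in }L\cup M_1\cup M_2,\\ &v^i_\tau=0&&\text{at nodes in }M_3^+,\\ &v^i_\tau=a^iw^i&&\text{for }i\in W.\end{aligned}\tag{7}$$

For $a=0$ it implies $\langle Cv,v\rangle\le0$, hence $v=0$. So (7) has a unique solution $v(a)$. Define the matrix $H$ by $Ha=(v^i_\nu(a))_{i\in W}$.

**Theorem 4.** Let $\mathcal F>0$ be arbitrary. At every point $(\bar\alpha,\bar y)\in\operatorname{gph}S$ satisfying (P), the following hold.

(i) The GE (4) is strongly regular. Near $(\bar\alpha,\bar y)$, the set $\operatorname{gph}S$ is a $p$-dimensional Lipschitz manifold with coordinate $\sigma$.

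(ii) The inclusion (3) holds for all $y^*$.

(iii) Suppose no node is in $M_4$. Then (3) is an equality for all $y^*$ if $W=\emptyset$, or if $\mathcal F$ is not an eigenvalue of $H$. The latter is the case whenever $\mathcal F\ge\|C\|/m$.

Furthermore:

(iv) For almost every $\alpha\in O$, at every $y\in S(\alpha)$ satisfying (P), the GE (2) itself is strongly regular and (3) is an equality.

(v) Assertion (ii), with equality under normal regularity, remains true if (P) is replaced by
$$\mathcal F\min\{\|A\|,\|B\|\}<\lambda_{\min}(A).$$

Part (v) recovers the coderivative statement of [1] for small $\mathcal F$ and arbitrary loads. The proof rests on an analysis of a single node.

### Local structure of the graph

**Lemma 5.** Let $\bar e\in G$ belong to the state $M$. There are a smooth diffeomorphism $\psi=(\psi_1,\psi_2)$ of a neighborhood of $\bar e$ onto an open subset of $\mathbb R^6$, and a closed cone $K$, such that near $\bar e$

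$$G=\{\psi_2\in K\},\qquad M=\{\psi_2=0\}.$$

*Proof.* In the states $L$, $M_1$ and $M_3^+$, the set $G$ is locally the smooth manifold $M$, and we take $K=\{0\}$. In $M_4$ take $\psi_2=\mathrm{id}$ and $K=G$.

In the other two states take $K=\{(s_1,s_2,0,0)\mid s_1,s_2\ge0,\ s_1s_2=0\}$ and

$$M_2:\quad\psi_1=x,\quad\psi_2=(\lambda,\ g,\ t-\mathcal F\lambda x/\|x\|),$$

$$M_3^-:\quad\psi_1=t,\quad\psi_2=(x\cdot w,\ \mathcal F\lambda-\|t\|,\ x\cdot w^\perp,\ g).$$

Here $w=t/\|t\|$, and $w^\perp$ is its rotation by a right angle. ∎

Prescribing the states of all nodes divides $\operatorname{gph}Q$ into $6^p$ manifolds $\mathcal M$. By taking products, Lemma 5 holds also for $\operatorname{gph}Q$ and $\mathcal M$. Write $T=\ker\nabla\psi_2$ for the tangent space of $\mathcal M$ at the reference point. By (T2),

$$N_{\operatorname{gph}Q}=\nabla\psi_2^TN_K(0)\subset T^\perp.\tag{8}$$

### The state $M_4$

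We write normals to $G$ in the form $(\xi,\zeta,-\eta,\mu)$.

**Proposition 6.** The cone $N_G(0)$ is the union of the four cones

$$\begin{aligned}K_L&:\quad\xi=0,\ \ \mu=0,\\ K_1&:\quad\xi\cdot\eta\ge0,\ \text{ and }\ \xi\cdot w=0,\ \zeta=\mathcal F\eta\cdot w\ \text{ for some unit vector }w,\\ K_2&:\quad\xi=0,\ \ \mu\le0,\ \ \zeta\le\mathcal F\|\eta\|,\\ K_3&:\quad\xi\cdot\eta\ge0,\ \ \zeta=-\mathcal F\|\eta\|.\end{aligned}$$

At every point of $G$, every limiting normal satisfies

$$\xi\cdot\eta\ge0,\qquad-\mu\zeta\le\mathcal F|\mu|\,\|\eta\|.\tag{9}$$

*Proof.* The coordinates of Lemma 5 give the tangent cones in the table below, where $s_1,s_2\ge0$ and $s_1s_2=0$. Their polars are the regular normal cones. Variables not restricted in a cell are free.

| state | tangent cone | $\widehat N_G$ |
|---|---|---|
| $L$ | $\delta\lambda=0,\ \delta t=0$ | $\xi=0,\ \mu=0$ |
| $M_1$ | $\delta g=0,\ \delta t=\mathcal F\delta\lambda\,w+Z\delta x$ | $\xi=Z\eta,\ \zeta=\mathcal F\eta\cdot w$ |
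| $M_3^+$ | $\delta x=0,\ \delta g=0$ | $\eta=0,\ \zeta=0$ |
| $M_2$ | $\delta\lambda=s_1,\ \delta g=s_2,\ \delta t=\mathcal Fs_1w$ | $\xi=0,\ \mu\le0,\ \zeta\le\mathcal F\eta\cdot w$ |
| $M_3^-$ | $\delta g=0,\ \delta x=s_1w,\ \mathcal F\delta\lambda=w\cdot\delta t+s_2$ | $\mathcal F\eta=\zeta w,\ \zeta\le0,\ \xi\cdot w\le0$ |
| $M_4$ | $G$ | $\xi=0,\ \mu\le0,\ \zeta\le-\mathcal F\lVert\eta\rVert$ |

Since $G$ is a cone, $\widehat N_G(se)=\widehat N_G(e)$ for $s>0$. Hence $N_G(0)$ is the closure of the union of all regular normal cones, and it contains $N_G(e)$ for every $e\in G$. We compute this union state by state.

- The state $L$ contributes $K_L$.
- In $M_1$, both $w$ and $\kappa=\mathcal F\lambda/\|x\|>0$ are arbitrary. The equation $\xi=Z\eta$ says that $\xi\cdot w=0$ and $\xi\cdot w^\perp=\kappa\,\eta\cdot w^\perp$. Taking the union over $\kappa$ and the closure replaces the last equation by $\xi\cdot\eta\ge0$. This gives $K_1$, which is closed because $w$ ranges over a compact set.
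- In $M_2$, the union over $w$ is $K_2$. It contains the contribution of $M_4$.
- In $M_3^-$, a nonzero $\eta$ forces $w=-\eta/\|\eta\|$. For $\eta=0$ we get $\zeta=0$, and every $\xi$ occurs for a suitable $w$. The union is thus $K_3$, which contains the contribution of $M_3^+$.

All four cones are closed, and (9) holds on each of them. ∎

*Remark.* The set $G$ is normally regular exactly on $L\cup M_1\cup M_3^+$. Indeed, on $M_2\cup M_4$ the limiting cone contains $K_L$, and on $M_3^-$ it contains $\{\eta=0,\ \zeta=0\}$. The regular cones do not contain these sets. So the equality statement of [1] excludes the states $M_2$ and $M_3^-$ that Theorem 4(iii) admits.

### A criterion for strong regularity

For $\bar z=(\bar y,\bar b)\in\operatorname{gph}Q$, let $\Delta$ be the set of all limits of $(z_k-z_k')/s_k$, where $z_k,z_k'\to\bar z$ in $\operatorname{gph}Q$ and $s_k\downarrow0$. Translating $z_k$ in the coordinate $\psi_1$ of Lemma 5 shows that

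$$\Delta+T\subset\Delta.\tag{10}$$

The next lemma is a form of Kummer's inverse function theorem [12].

**Lemma 7.** Let $\bar y\in S(\bar\alpha)$, $\bar b=-F(\bar\alpha,\bar y)$ and $J=\nabla_yF(\bar\alpha,\bar y)$. The GE (2) is strongly regular at $(\bar\alpha,\bar y)$ if and only if

$$(\delta y,\delta b)\in\Delta,\quad J\delta y+\delta b=0\quad\Longrightarrow\quad(\delta y,\delta b)=0.$$

The points of strong regularity form a relatively open subset of $\operatorname{gph}S$. The same criterion applies to (4), with $J=\nabla_y\widetilde F$.

*Proof.* Strong regularity gives $\|\delta y\|\le c\|J\delta y+\delta b\|$ on $\Delta$, which proves necessity.

Conversely, put $\Lambda(y,b)=J(y-\bar y)+b-\bar b$. By compactness of the unit sphere, the condition gives $c>0$ such that

$$\|\Lambda(z)-\Lambda(z')\|\ge c\|z-z'\|\quad\text{for all }z,z'\in\operatorname{gph}Q\text{ near }\bar z.$$

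The map $(y,b)\mapsto y+b=(u_\tau+t,u_\nu,\lambda-g)$ is a homeomorphism of $\operatorname{gph}Q$ onto $\mathbb R^{4p}$. Indeed, $\lambda$ and $g$ are the positive and negative parts of $\lambda-g$, and $t^i$ is the projection of $u_\tau^i+t^i$ onto the disc of radius $\mathcal F\lambda^i$.

By invariance of domain, $\Lambda$ maps a relative neighborhood of $\bar z$ onto a neighborhood of $0$, with Lipschitz inverse. If $y$ is near $\bar y$ and $\Lambda(y,b)$ is near $0$, then $b$ is near $\bar b$. This proves strong regularity.

The displayed inequality persists, with a smaller $c$, under small changes of $J$ and $\bar z$. This proves openness. The form of $F$ was not used. ∎

### Proof of Theorem 4

Part (i) follows from Proposition 3 and (T1).

Put $\Psi(\alpha,y)=(y,-F(\alpha,y))$, so that $\operatorname{gph}S=\Psi^{-1}(\operatorname{gph}Q)$. Inclusion (3) for all $y^*$ is the same as

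$$N_{\operatorname{gph}S}\subset\nabla\Psi^TN_{\operatorname{gph}Q},$$

and likewise for equality.

The elements of $T^\perp$ have the form $n=((\xi,0,\zeta),-(v,\mu))$, where each $(\xi^i,\zeta^i,-v^i_\tau,\mu^i)$ is normal to the state manifold of node $i$. If $n\in N_{\operatorname{gph}Q}$, these quadruples are limiting normals to $G$. We compute

$$\nabla\Psi^Tn=\big(B^Tv+\mu,\ \ Av+(\xi,\mu),\ \ \zeta-v_\nu\big).$$

Since $C^Tv=Av-(0,B^Tv)$, the equation $\nabla\Psi^Tn=0$ is equivalent to

$$\mu=-B^Tv,\qquad C^Tv+(\xi,0)=0,\qquad\zeta=v_\nu.\tag{11}$$

In particular, under (11), $v=0$ implies $n=0$.

*Part (ii).* Let $n\in N_{\operatorname{gph}Q}$ satisfy (11). By (P) and (9),

$$m\|v\|^2\le\langle C^Tv,v\rangle=-\langle\xi,v_\tau\rangle\le0.$$

Hence $n=0$, and (T2) gives (3).

*Part (v).* For such an $n$ we have $\mu=-B^Tv=-(Av)_\nu$. Both inequalities in (9) now give

$$\langle Av,v\rangle=-\langle\xi,v_\tau\rangle-\langle\mu,\zeta\rangle\le\mathcal F\|\mu\|\|v\|\le\mathcal F\min\{\|A\|,\|B\|\}\|v\|^2.$$

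Again $n=0$, and (T2) applies.

*Part (iii).* We show that (11) has no nonzero solution even in the larger set $T^\perp$. For $n\in T^\perp$ we have

- $\xi^i=Z^iv^i_\tau$ at nodes in $L\cup M_1\cup M_2$;
- $v^i_\tau=0$ at nodes in $M_3^+$;
- $\mathcal Fv_\tau^i=\zeta^iw^i$ for $i\in W$.

Put $a^i=\zeta^i/\mathcal F$ for $i\in W$. Then (11) implies $v=v(a)$ and $Ha=\mathcal Fa$. By assumption $a=0$, so $v=0$ and $n=0$.

Since $T^\perp$ is the range of the injective map $\nabla\psi_2^T$, the derivative of $\psi_2\circ\Psi$ is surjective. Locally $\operatorname{gph}S=(\psi_2\circ\Psi)^{-1}(K)$. Therefore (T2) and (8) give

$$N_{\operatorname{gph}S}=\nabla\Psi^T\nabla\psi_2^TN_K(0)=\nabla\Psi^TN_{\operatorname{gph}Q}.$$

For the last claim, suppose $Ha=\mathcal Fa$ with $a\ne0$, and put $v=v(a)$. Then $\|v\|^2\ge(1+\mathcal F^2)\|a\|^2$. By (7),

$$m\|v\|^2\le\langle C^Tv,v\rangle\le\sum_{i\in W}(C^Tv)^i_\tau\cdot a^iw^i\le\|C\|\|v\|\|a\|.$$

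Hence $\mathcal F<\sqrt{1+\mathcal F^2}\le\|C\|/m$.

*Part (iv).* The points satisfying (P) form a relatively open subset of $\operatorname{gph}S$. By (i), it is the union of the images of countably many Lipschitz charts $\sigma\mapsto(\alpha(\sigma),y(\sigma))$, defined on open subsets of $\mathbb R^p$. Fix one chart and put $z(\sigma)=\Psi(\alpha(\sigma),y(\sigma))$. Call $\sigma$ *good* if

- the chart is differentiable at $\sigma$;
- $\sigma$ is a density point of the Borel set $z^{-1}(\mathcal M)$ that contains it;
- $\det\nabla\alpha(\sigma)\ne0$.

The first two conditions hold almost everywhere, by the theorems of Rademacher and Lebesgue. By the area formula, the measure of $\alpha(V)$ is at most $\int_V|\det\nabla\alpha|$ for measurable $V$. So the points that are not good are mapped to a null set of designs. It remains to treat a good point $\sigma$.

The function $\psi_2\circ z$ is differentiable at $\sigma$ and vanishes on a set of density one there. Hence the range of $\nabla z(\sigma)$ lies in $T$.

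Let $(\delta y,\delta b)\in\Delta$ satisfy $\nabla_yF\delta y+\delta b=0$. Put $d=\delta u_\nu-\delta\lambda$, and let $(\alpha',y',b')$ be the derivative of $(\alpha,z)$ at $\sigma$ in the direction $d$. Then

$$(y',b')\in T,\qquad\nabla_\alpha F\alpha'+\nabla_yFy'+b'=0,\qquad\alpha'+u'_\nu-\lambda'=d.$$

By (10), the pair $(\hat y,\hat b)=(\delta y-y',\delta b-b')$ belongs to $\Delta$. It satisfies $\hat u_\nu-\hat\lambda=\alpha'$, and therefore

$$\nabla_y\widetilde F\hat y+\hat b=\nabla_yF\hat y-\nabla_\alpha F\alpha'+\hat b=0.$$

Part (i) and Lemma 7 give $(\hat y,\hat b)=0$. Thus $\nabla\alpha(\sigma)d=\alpha'=0$, so $d=0$. It follows that $(\delta y,\delta b)=(y',b')=0$. By Lemma 7, (2) is strongly regular.

Finally, let $\alpha^*$ belong to the right-hand side of (3). By (8), $(\alpha^*,-y^*)$ is orthogonal to $(\nabla\alpha(\sigma)d,\nabla y(\sigma)d)$ for every $d$. This determines $\alpha^*$ uniquely. The left-hand side of (3) is nonempty, because $S$ has a single-valued Lipschitz localization. So equality holds. ∎

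**Corollary 8.** Under the assumptions of Proposition 1, the following hold for every $\mathcal F>0$.

- The estimate (3) holds at all points of $\Gamma_U$.
- For $\alpha\in U$ outside a compact null set, $S(\alpha)$ is finite and (2) is strongly regular at each of its points.
- If $\mathcal F\ge(\max_U\|A(\alpha)\|+\beta)/(m_0-\beta)$, then (3) is an equality at every point of $\Gamma_U$ with no node in $M_4$.

*Proof.* Combine Proposition 1 with Theorem 4. By Lemma 7, the points of $\Gamma_U$ where strong regularity fails form a compact set, so its projection onto $U$ is compact. For any other $\alpha\in U$, the compact set $S(\alpha)$ consists of isolated points. ∎

*Remark.* Sard-type arguments are known to give strong regularity for generic right-hand sides; see [13]. In Theorem 4(iv) the load function is fixed, only the design varies, and the data are merely $C^1$.

## 5. Test examples

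Both examples are algebraic instances of (2), and $\mathcal F>0$ is arbitrary.

**Example 1 (nonuniqueness, and sharpness of (P)).** Let $p=1$, $u=(u_1,u_2,u_\nu)$, $c\in[0,1]$ and

$$A=\begin{pmatrix}\mathcal F^2&0&-\mathcal F\\0&1&0\\-\mathcal F&0&2\end{pmatrix},\qquad l(\alpha)=\begin{pmatrix}2\mathcal F\\0\\-2-c\alpha-\alpha^2\end{pmatrix}.$$

The point $\bar\alpha=0$, $\bar u=(1/\mathcal F,0,0)$, $\bar\lambda=1$ is a solution in the state $M_1$. Near it, (2) reduces to

$$u_2=0,\qquad u_\nu=-\alpha,\qquad\mathcal Fu_1+\alpha+\lambda=2,\qquad(c-1)\alpha+\alpha^2=0.$$

So $\operatorname{gph}S$ is locally a segment lying over $\alpha=0$. Strong regularity of (2) fails, and $D^*S(0,\bar y)(0)=\mathbb R$. Further, $B=(0,0,c)^T$ and

$$\langle Cv,v\rangle=(\mathcal Fv_1-v_\nu)^2+v_2^2+(1-c)v_\nu^2.$$

For $y^*=0$, the solutions $\pi=(v,\mu)$ of the adjoint GE in (3) are given by $v_2=0$ and $v_\nu=\mathcal Fv_1=-\mu$. They yield $\nabla_\alpha F^T\pi=(c-1)v_\nu$.

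For $c<1$, condition (P) holds and both sides of (3) equal $\mathbb R$. Theorem 4 thus applies at a point that the theorem of [1] cannot reach. For $c=1$ we have $m=0$, the right-hand side is $\{0\}$, and (3) is false.

**Example 2 (the state $M_4$).** Let $p=2$, $A=I$, $\alpha=(\alpha_1,\alpha_2)$ and $c\in\{0,1\}$. Let the load vanish except for $l^1_\tau=(c(\alpha_2-1)^2,0)$. Then $S$ is single-valued and locally Lipschitz, with $\lambda=u_\nu=(-\alpha)_+$.

At $\bar\alpha=(0,1)$ we have $\bar y=0$ and $B=0$, so (P) holds. The first node is in $M_4$. If $y^*$ selects the first component of $u^1_\tau$, then

$$\langle y^*,S(\alpha)\rangle=\big(c(\alpha_2-1)^2-\mathcal F(-\alpha_1)_+\big)_+.$$

The set $D^*S(\bar\alpha,\bar y)(y^*)$ is the limiting subdifferential of this function. It equals $\{0\}$ for $c=0$ and contains $(\mathcal F,0)$ for $c=1$.

In the two cases the data have the same values and first derivatives at $\bar\alpha$. Hence (3) is strict for $c=0$. Moreover, no formula built from these first-order data alone can be exact at all points with a node in $M_4$.

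## Open questions

1. Theorem 4 uses all $p$ nodal heights. Which lower-dimensional design spaces, such as Bézier surfaces, retain (3) for large $\mathcal F$?
2. Condition (6) is checked on the computed displacement. For which bodies and loads does it follow from the data, uniformly in the mesh size?
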